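\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bm}{\boldsymbol}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the error bounds for\\ quantile index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

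\begin{abstract}
The regularized estimator of a quantile index regression minimizes a loss that is neither convex nor differentiable. Zhang, Si, Li and Tsai (2021) derived its high-dimensional error bounds from restricted strong convexity, concentration of measure and peeling. This paper gives a short, self-contained proof that needs none of these tools. An $\ell_1$ term and a quadratic term are subtracted from the empirical process, after which its expected supremum is bounded by a one-dimensional Gaussian integral, and Markov's inequality finishes the proof. We recover the $\ell_2$ bound, halve the $\ell_1$ bound, and remove the sample size condition and one term of the failure probability. One correction is necessary. The original proof asserts a curvature inequality that its assumptions do not imply, and a counterexample shows that the theorem can fail without it. We state this inequality as a hypothesis, and also prove the bounds under the original assumptions alone when the search radius or the tuning parameter is small. The same device gives asymptotic normality in fixed dimension.
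\end{abstract}

\textit{Keywords}: Contraction inequality; High-dimensional analysis; Nonconvex penalty; Offset process; Quantile regression.

\section{Introduction}

Conditional quantiles far in a tail are hard to estimate, because few observations fall there. The quantile index regression (QIR) of \cite{zhang2021} assumes a parametric quantile function whose parameters depend on linear combinations of the covariates, so that a fit at moderate levels can be carried to extreme ones. Its main theoretical result, Theorem 4 of that paper, bounds the error of a regularized composite quantile regression (CQR) estimator by a multiple of $\sqrt{s\log p/n}$, for $n$ observations, $p$ covariates and $s$ nonzero coefficients. A journal version is \cite{zhangSinica}; our theorem numbers and comments refer only to the 2021 version.

Bounds of this kind are usually obtained in one of two ways. For a convex loss, the analysis can be confined to a single small ball around the true parameter; see \cite{geer2008}. For a nonconvex loss, one proves a concentration inequality on each of many $\ell_1$ balls and joins the results by peeling; see \cite{stadler2010} and \cite{geer2013}, and also \cite{chi2010} and \cite{beyhum2022} for related uniform bounds. \cite{zhang2021} take the second route within the framework of \cite{loh2015}. They combine a tail bound for the score, a local restricted strong convexity condition, a cone inequality for the penalty, symmetrization, bounded differences, a Gaussian maximal inequality and peeling. They also use a multivariate contraction theorem, which \cite{geer2013} derives from the majorizing measure theorem.

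This paper treats all scales at once, by subtracting the offset $t\|\bu\|_1+b\|\bu\|^2$ inside the supremum of the empirical process. A two-point comparison replaces the process by a linear one and leaves the offset intact, so the supremum splits over the coordinates. Its expectation already carries the factor $p^{-\kappa}$ that is wanted in the failure probability, and no concentration inequality is needed.

The ingredients have well-known origins. Localization by a quadratic offset is due to \cite{liang2015}, and \cite{duan2023} use it for excess risk bounds in problems that include sparse least absolute deviation regression. The two-point comparison is that of \cite{meir2003}, in the vector form of \cite{maurer2016}. The final Gaussian integral is familiar from soft thresholding \citep{donoho1994}. Our contribution lies in their combination and in the following consequences.
\begin{itemize}
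\item[(a)] Theorem \ref{thm:high} gives the high-dimensional bounds. Its whole proof, including the comparison inequality, is in Sections A.1 and A.2, and quotes no result from empirical process theory.
\item[(b)] Theorem \ref{thm:high} assumes a curvature inequality, \eqref{eq:chord}, which \cite{zhang2021} deduce from their assumptions by an invalid step. Proposition \ref{prop:counter} shows that their theorem is false as printed, so no proof can avoid a correction. Corollary \ref{cor:local} gives two cases in which the printed assumptions suffice.
\item[(c)] Theorem \ref{thm:low} obtains their low-dimensional normal limit from the same lemma, in place of the bracketing method of \cite{pollard1985}.
\end{itemize}

Section 2 states the results, Section 3 discusses them, and the Appendix contains the proofs. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm F}$ for the Euclidean, $\ell_1$, maximum and Frobenius norms, and $x_+=\max\{x,0\}$. The closed Euclidean ball of radius $R$ about $\bbeta$ is $\mathcal B_R(\bbeta)$, and $\bu_S$ is the subvector of $\bu$ with coordinates in $S$.

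\section{Quantile index regression}

\subsection{Model and loss function}

Let $(Y_i,\bX_i)$, $1\le i\le n$, be independent copies of $(Y,\bX)\in\mathbb R\times\mathbb R^p$, where $Y$ has a conditional density $f_Y(\cdot|\bX)$. For $\bbeta=(\bbeta_1',\ldots,\bbeta_d')'\in\mathbb R^{dp}$ and strictly monotone functions $g_j$, the vector of indices is $\btheta(\bX,\bbeta)=(g_1(\bX'\bbeta_1),\ldots,g_d(\bX'\bbeta_d))'$. Fix a family of quantile functions $Q(\tau,\btheta)$ and levels $\tau_1,\ldots,\tau_K\in(0,1)$, and put $Q_k(\bbeta)=Q(\tau_k,\btheta(\bX,\bbeta))$. The QIR model states that, for some $\bbeta_0$,
\begin{equation}\label{eq:model}
\inf\{y:P(Y\le y|\bX)\ge\tau_k\}=Q_k(\bbeta_0),\qquad 1\le k\le K.
\end{equation}
We write $\dot Q_k(\bbeta)=\partial Q_k(\bbeta)/\partial\bbeta$. The identification condition is as follows.

\begin{assumption}\label{as:id}
The map $\btheta\mapsto(Q(\tau_1,\btheta),\ldots,Q(\tau_K,\btheta))$ is injective.
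\end{assumption}

With $\rho_\tau(x)=x\{\tau-I(x<0)\}$, the CQR loss is
\[
L_n(\bbeta)=\sum_{i=1}^n\sum_{k=1}^K\rho_{\tau_k}\{Y_i-Q(\tau_k,\btheta(\bX_i,\bbeta))\}.
\]
To center it at $\bbeta_0$, let $e_k=Y-Q_k(\bbeta_0)$, $V_k(\bu)=Q_k(\bbeta_0+\bu)-Q_k(\bbeta_0)$ and
\begin{equation}\label{eq:h}
h(\bu)=\sum_{k=1}^K\big[\rho_{\tau_k}\{e_k-V_k(\bu)\}-\rho_{\tau_k}(e_k)\big].
\end{equation}
The mean of $h(\bu)$ is denoted by $D(\bu)$, and its sample mean is $D_n(\bu)=n^{-1}\{L_n(\bbeta_0+\bu)-L_n(\bbeta_0)\}$. As in \cite{knight1998}, we have $\rho_\tau(e-v)-\rho_\tau(e)=\int_0^v\{I(e\le z)-\tau\}dz$. Since $P(e_k\le0|\bX)=\tau_k$, it follows that
\begin{equation}\label{eq:D}
D(\bu)=\sum_{k=1}^KE\left[V_k(\bu)^2\int_0^1(1-z)f_Y\{Q_k(\bbeta_0)+zV_k(\bu)|\bX\}\,dz\right].
\end{equation}
The difference between $D$ and $D_n$ will be controlled by one general inequality.

\begin{lemma}\label{lem:offset}
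Let $T\subset\mathbb R^m$ be a closed ball about the origin. Let $(h_i,\bA_i)$, $1\le i\le n$, be independent copies of $(h,\bA)$, where $h$ is a random function on $T$ with $h(\bm0)=0$, $\bA$ is a random matrix with $E\|\bA\|_{\rm F}^2<\infty$, and
\[
|h(\bu)-h(\bv)|\le\|\bA(\bu-\bv)\|\quad\text{for all }\bu,\bv\in T.
\]
Put $\sigma_j^2=2\pi n^{-2}\sum_{i=1}^n(\bA_i'\bA_i)_{jj}$. Then, for $t\ge0$ and $b>0$,
\[
E\sup_{\bu\in T}\Big\{Eh(\bu)-\frac1n\sum_{i=1}^nh_i(\bu)-t\|\bu\|_1-b\|\bu\|^2\Big\}
\le\frac1{4b}\sum_{j=1}^mE\Big[\sigma_j^2e^{-t^2/(2\sigma_j^2)}\Big],
\]
where the expression in square brackets is zero when $\sigma_j=0$.
\end{lemma}

\subsection{High-dimensional regularized estimation}

Suppose that $p\ge2$ and that $\bbeta_0$ has at most $s$ nonzero coordinates, where $s\ge1$. The estimator $\widetilde\bbeta_n$ is any solution of
\begin{equation}\label{eq:program}
\min_{\bbeta\in\Theta}\Big\{n^{-1}L_n(\bbeta)+\sum_{j=1}^d\sum_{l=1}^pp_\lambda(\beta_{jl})\Big\}.
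\end{equation}
The next three conditions correspond to Assumptions 4--6 of \cite{zhang2021}.

\begin{assumption}\label{as:pen}
The penalty $p_\lambda$ is even, with $p_\lambda(0)=0$ and right derivative $\lambda L>0$ at zero. On $(0,\infty)$, $p_\lambda(x)$ is nondecreasing and $p_\lambda(x)/x$ is nonincreasing. For some $\mu>0$, the function $p_\lambda(x)+\mu x^2/2$ is convex.
\end{assumption}

This covers the Lasso, SCAD and MCP. The coefficient $\mu/2$ is misprinted as $\mu^2/2$ in the original assumption; the original proofs use $\mu/2$, as do \cite{loh2015}.

\begin{assumption}\label{as:lip}
$\|\bX\|_\infty\le C_X$, and each function $\bgamma\mapsto Q(\tau_k,(g_1(\gamma_1),\ldots,g_d(\gamma_d))')$ is differentiable on $\mathbb R^d$ with gradient of norm at most $L_Q$.
\end{assumption}

\begin{assumption}\label{as:curv}
There are positive constants $R$, $f_{\min}$ and $\lambda_{\min}^0$ such that, on $\mathcal B_R(\bbeta_0)$, all eigenvalues of $\Omega_2(\bbeta)=\sum_kE\{\dot Q_k(\bbeta)\dot Q_k(\bbeta)'\}$ are at least $\lambda_{\min}^0$, and almost surely $f_Y\{Q_k(\bbeta)|\bX\}\ge f_{\min}$ for all $k$ and all $\bbeta\in\mathcal B_R(\bbeta_0)$.
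\end{assumption}

\cite{zhang2021} use the eigenvalue condition only once, at the start of the proof of their Lemma A.5, to assert that
\begin{equation}\label{eq:chord}
G(\bu):=\sum_{k=1}^KE\{V_k(\bu)^2\}\ge\lambda_{\min}^0\|\bu\|^2\quad\text{for all }\|\bu\|\le R.
\end{equation}
They write $G(\bu)=\bu'\Omega_2(\bbeta^*)\bu$ for an intermediate point $\bbeta^*$. This is correct when the $Q_k$ are affine in $\bbeta$. In general, however, the intermediate point depends on $\bX$ and $k$. We therefore list \eqref{eq:chord} among the hypotheses. Put $\alpha=f_{\min}\lambda_{\min}^0/2$.

\begin{theorem}\label{thm:high}
Let Assumptions \ref{as:pen}--\ref{as:curv} and \eqref{eq:chord} hold, with $4\alpha>\mu$. Let $\kappa>0$ and
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{8KL_QC_X}{L}\sqrt{\frac{\pi(1+\kappa)\log p}{n}}.
\end{equation}
Then, with probability at least $1-2dp^{-\kappa}$, every solution of \eqref{eq:program} with $\Theta=\mathcal B_R(\bbeta_0)$ obeys
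\begin{equation}\label{eq:bounds}
\|\widetilde\bbeta_n-\bbeta_0\|\le\frac{6L\sqrt s\,\lambda}{4\alpha-\mu}
\qquad\text{and}\qquad
\|\widetilde\bbeta_n-\bbeta_0\|_1\le\frac{12Ls\lambda}{4\alpha-\mu}.
\end{equation}
\end{theorem}

Theorem 4 of \cite{zhang2021} has the constants $6$ and $24$, and requires $n$ and $\lambda$ to exceed unspecified multiples of $\log p$ and $\sqrt{\log p/n}$, respectively. Its failure probability is $c_1p^{-c_2}+K\max\{\log p,\log n\}p^{-c^2}$ with $c_1=2d$. The choice $\kappa=c_2$ thus gives their conclusion, without the second term and without any condition on $n$. The next result shows that \eqref{eq:chord} cannot simply be deleted.

\begin{proposition}\label{prop:counter}
There are a family $Q$ and a constant $\alpha_0>0$ with the following property. For every $p\ge2$ and $\lambda>0$, some distribution of $(Y,\bX)$ satisfies \eqref{eq:model} and Assumptions \ref{as:id}--\ref{as:curv} with
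\[
d=s=C_X=1,\quad K=L_Q=3,\quad R=8,\quad\alpha\ge\alpha_0,\quad p_\lambda(x)=\lambda|x|,
\]
and yet, for $\Theta=\mathcal B_R(\bbeta_0)$ and every $n$, $\|\widetilde\bbeta_n-\bbeta_0\|_1>1$ almost surely.
\end{proposition}

Here $L=1$, and we may take $\mu=\alpha_0$. Let $p=n^2$ and $\lambda=C\sqrt{\log p/n}$, with $C$ any positive constant. The theorem as printed would bound the $\ell_1$ error by $8\lambda/\alpha_0\to0$ with probability tending to one, contrary to the proposition. On the other hand, the printed assumptions do suffice in two cases.

\begin{corollary}\label{cor:local}
Let Assumptions \ref{as:id}--\ref{as:curv} hold, with $4\alpha>\mu$. There are $R_0\in(0,R]$ and $\lambda_0>0$, determined by the model and the constants in these assumptions, such that \eqref{eq:lambda} implies \eqref{eq:bounds} with probability at least $1-2dp^{-\kappa}$ whenever (i) $\Theta=\mathcal B_{R_1}(\bbeta_0)$ with $0<R_1\le R_0$, or (ii) $\Theta=\mathcal B_R(\bbeta_0)$ and $\lambda\le\lambda_0$.
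\end{corollary}

The numbers $R_0$ and $\lambda_0$ do not involve $n$, but they may depend on the distribution of $(Y,\bX)$, and hence on $p$. The radius $R_0$ can be chosen free of $p$ if the gradients in Assumption \ref{as:lip} are $H$-Lipschitz and $E(\bX'\bv)^4\le C_4^2\|\bv\|^4$ for all $\bv$, with fixed $H$ and $C_4$; see Section A.3.

\subsection{Low-dimensional composite quantile regression estimation}

Now fix $p$, and let $\widehat\bbeta_n$ minimize $L_n$ over a compact set $\Theta$ that has $\bbeta_0$ in its interior.

\begin{assumption}\label{as:low}
For each $k$: (i) $Q_k$ is twice differentiable, with $E\|\dot Q_k(\bbeta_0)\|^2<\infty$ and $E\sup_{\bbeta\in\Theta}\|\partial^2Q_k(\bbeta)/\partial\bbeta\partial\bbeta'\|_{\rm F}^2<\infty$; (ii) $f_Y(y|\bX)$ is bounded by a constant and is continuous in $y$; (iii) $E|e_k|<\infty$, and almost surely $P(e_k\le z|\bX)>\tau_k$ for all $z>0$.
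\end{assumption}

Parts (i) and (ii) follow from Assumptions 2 and 3 of \cite{zhang2021}, who ask for a third moment of $\dot Q_k(\bbeta_0)$. Part (iii) records two conditions that are tacit there. The first makes their population loss finite. The second says that the conditional quantiles are unique, which is used in the proof of their Theorem 1. With $Q_k$ and $\dot Q_k$ evaluated at $\bbeta_0$, define
\[
\Omega_0=\sum_{k,l=1}^K(\min\{\tau_k,\tau_l\}-\tau_k\tau_l)E(\dot Q_k\dot Q_l'),\qquad
\Omega_1=\sum_{k=1}^KE\{f_Y(Q_k|\bX)\dot Q_k\dot Q_k'\}.
\]
The following is their Theorem 3.

\begin{theorem}\label{thm:low}
Let Assumptions \ref{as:id} and \ref{as:low} hold, and let $E(\bX\bX')$ and $\Omega_1$ be finite and positive definite. Then $\sqrt n(\widehat\bbeta_n-\bbeta_0)$ converges in distribution to $N(\bm0,\Omega_1^{-1}\Omega_0\Omega_1^{-1})$.
\end{theorem}

\section{Conclusions and discussions}

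The error bounds for QIR follow from one expectation bound and one quadratic inequality. The proof uses only two properties of the loss: it is Lipschitz in $d$ linear combinations of the covariates, and its mean grows quadratically away from $\bbeta_0$. It therefore applies to any other loss with these properties.

Two questions remain. First, like the original theorem, our result concerns global minimizers over a ball about $\bbeta_0$, and does not cover other stationary points that an algorithm may return. Second, the family in Proposition \ref{prop:counter} is artificial. It would be useful to know the largest radius on which an inequality like \eqref{eq:chord} holds for the Tukey lambda family used in applications.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\section*{Appendix: Technical details}

Sections A.1 and A.2 prove the main theorem. Sections A.3 and A.4 prove the remaining statements, and the main theorem does not depend on them.

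\subsection{Proof of the offset inequality}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
Let $\bzeta=\sqrt{2\pi}\,\bA'\bm\xi$, where $\bm\xi$ is a standard Gaussian vector independent of $(h,\bA)$. Averaging over $\bm\xi$ alone gives
\begin{equation}\label{eq:gauss}
h(\bu)-h(\bv)\le\|\bA(\bu-\bv)\|=\tfrac12E_{\bm\xi}|\bzeta'(\bu-\bv)|.
\end{equation}
Let $h^*$ be an independent copy of $h$. For any nonrandom continuous function $F$ on $T$,
\begin{align*}
E\sup_{\bu}\{F(\bu)+Eh(\bu)-h(\bu)\}
&\le E\sup_{\bu}\{F(\bu)+h^*(\bu)-h(\bu)\}\\
&\le E\sup_{\bu}\{\tfrac12F(\bu)+h(\bu)\}+E\sup_{\bv}\{\tfrac12F(\bv)-h(\bv)\}\\
&\le\tfrac12E\sup_{\bu,\bv}\{F(\bu)+F(\bv)+|\bzeta'(\bu-\bv)|\}\\
&=E\sup_{\bu}\{F(\bu)+\bzeta'\bu\}.
\end{align*}
The first line is Jensen's inequality, the second splits the supremum, and the third uses \eqref{eq:gauss} and Jensen's inequality. For the last line, the absolute value can be dropped by exchanging $\bu$ and $\bv$, and $-\bzeta$ has the same law as $\bzeta$.

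Apply this to $(h_i/n,\bA_i/n)$ for $i=1,\ldots,n$ in turn, with independent vectors $\bm\xi_i$. At step $i$, condition on all variables with other subscripts, and let $F$ consist of their summands and the offset. After $n$ steps, the left side of the lemma is at most
\[
E\sup_{\bu\in\mathbb R^m}\{\mathbf Z'\bu-t\|\bu\|_1-b\|\bu\|^2\}=\frac1{4b}\sum_{j=1}^mE(|Z_j|-t)_+^2,
\qquad\mathbf Z=\frac1n\sum_{i=1}^n\bzeta_i.
\]
Given $\bA_1,\ldots,\bA_n$, the variable $Z_j$ is $N(0,\sigma_j^2)$. The standard normal density satisfies $\phi(x+z)\le\phi(x)e^{-z^2/2}$ for $x,z\ge0$. Hence, when $\sigma_j>0$, the conditional mean of $(|Z_j|-t)_+^2$ is
\[
2\sigma_j^2\int_0^\infty x^2\phi(x+t/\sigma_j)\,dx\le\sigma_j^2e^{-t^2/(2\sigma_j^2)}.\qedhere
\]
\end{proof}

\subsection{Proof for high-dimensional regularized estimation}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Write $\ell=\lambda L$ and $a=\alpha-\mu/4>0$. For $\|\bu\|\le R$, the intermediate value theorem and Assumption \ref{as:curv} show that the density in \eqref{eq:D} is at least $f_{\min}$. Thus $D(\bu)\ge f_{\min}G(\bu)/2\ge\alpha\|\bu\|^2$. With Corollary \ref{cor:local} in view, we use only the weaker bound
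\begin{equation}\label{eq:growth}
D(\bu)\ge(\alpha-a/16)\|\bu\|^2\quad\text{whenever }\bbeta_0+\bu\in\Theta.
\end{equation}

\noindent\textit{\textbf{Stochastic analysis:}} Define
\[
W=\sup_{\bbeta_0+\bu\in\Theta}\Big\{D(\bu)-D_n(\bu)-\frac\ell4\|\bu\|_1-\frac a{16}\|\bu\|^2\Big\}\ge0.
\]
Since $\rho_\tau$ is $1$-Lipschitz, Lemma \ref{lem:offset} applies to \eqref{eq:h} with $\bA\bu=KL_Q(\bX'\bu_1,\ldots,\bX'\bu_d)'$. By \eqref{eq:lambda},
\[
\sigma_j^2\le\frac{2\pi(KL_QC_X)^2}{n}\le\frac{\ell^2}{32(1+\kappa)\log p}.
\]
With $t=\ell/4$, each of the $dp$ expectations on the right side of the lemma is therefore at most $\ell^2p^{-1-\kappa}/(32\log p)$. So $EW\le d\ell^2p^{-\kappa}/(8a\log p)$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
P\Big(W>\frac{3s\ell^2}{32a}\Big)\le\frac{4dp^{-\kappa}}{3s\log p}\le1.93\,dp^{-\kappa}.
\end{equation}

\noindent\textit{\textbf{Deterministic analysis:}} We need two facts about the penalty, both noted in Lemma 4 of \cite{loh2015}. It is $\ell$-Lipschitz, since
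\[
0\le p_\lambda(y)-p_\lambda(x)\le(y-x)p_\lambda(x)/x\le\ell(y-x)\quad\text{for }0<x<y.
\]
Also $p_\lambda(x)+\mu x^2/2\ge\ell|x|$ by convexity, so that $p_\lambda(x)\ge p_\lambda(x)/2\ge\ell|x|/2-\mu x^2/4$.

Let $\Delta=\widetilde\bbeta_n-\bbeta_0$, and let $S$ be the support of $\bbeta_0$. Compare the objective at $\widetilde\bbeta_n$ and at $\bbeta_0$, using the first fact on $S$ and the second on $S^c$. This gives
\[
D_n(\Delta)\le\ell\|\Delta_S\|_1-\frac\ell2\|\Delta_{S^c}\|_1+\frac\mu4\|\Delta\|^2.
\]
By \eqref{eq:growth} and the definition of $W$, it follows that
\[
\frac{7a}8\|\Delta\|^2+\frac\ell4\|\Delta_{S^c}\|_1\le W+\frac{5\ell}4\|\Delta_S\|_1.
\]
Put $x=a\|\Delta\|/(\ell\sqrt s)$ and $y=a\|\Delta_{S^c}\|_1/(\ell s)$, and recall that $\|\Delta_S\|_1\le\sqrt s\|\Delta\|$. Outside the event in \eqref{eq:markov}, the last display yields
\[
0\le8y\le3+40x-28x^2=(3-2x)(1+14x).
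\]
Hence $x\le3/2$, and $a\|\Delta\|_1/(\ell s)\le x+y\le(3+48x-28x^2)/8\le165/56<3$. As $4a=4\alpha-\mu$, these are the two bounds in \eqref{eq:bounds}.
\end{proof}

\subsection{Proofs concerning the curvature condition}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take the identity link, three distinct levels $\tau_k$, and
\[
Q(\tau,\theta)=\operatorname{logit}\tau+\arctan\theta+\tau\cos\theta+\tau^2\sin\theta,
\qquad\operatorname{logit}\tau=\log\frac\tau{1-\tau}.
\]
This is a quantile function, since $1\le\partial Q/\partial\tau\le3+1/\{\tau(1-\tau)\}$. Let $X_1=1$, and let $X_2,\ldots,X_p$ be independent symmetric signs, so that $E(\bX\bX')$ is the identity. Put $N=8+2/\sqrt\lambda$, $\bbeta_0=(N,0,\ldots,0)'$ and $Y=Q(U,N)$, where $U$ is uniform on $(0,1)$ and independent of $\bX$. Then \eqref{eq:model} holds.

The Vandermonde matrix $\mathbf M$ with rows $(1,\tau_k,\tau_k^2)$ is invertible. The three quantiles thus determine $\arctan\theta$, which gives Assumption \ref{as:id}. Assumption \ref{as:lip} holds since $|\partial Q/\partial\theta|\le3$. The vector of the three $\theta$-derivatives is $\mathbf M((1+\theta^2)^{-1},-\sin\theta,\cos\theta)'$, and its squared norm is at least the smallest eigenvalue of $\mathbf M'\mathbf M$. That eigenvalue can therefore serve as $\lambda_{\min}^0$. Finally, $|Q(\tau,\theta)-\operatorname{logit}\tau|\le4$, so each $Q(\tau_k,\theta)$ equals $Q(v,N)$ for some $v$ with $|\operatorname{logit}v-\operatorname{logit}\tau_k|\le8$. The density of $Y$ at this point is at least $[3+1/\{v(1-v)\}]^{-1}$. Thus Assumption \ref{as:curv} holds with $R=8$ and with constants that depend only on the levels.

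Suppose that $\|\bbeta-\bbeta_0\|_1\le1$, and obtain $\bbeta^*$ from $\bbeta$ by subtracting $2\pi$ from its first coordinate. Then $\bbeta^*\in\mathcal B_8(\bbeta_0)$ and $\bX_i'\bbeta^*\ge N-8$ for all $i$. Only the arctangent term changes in each fitted quantile, and it changes by at most $2\pi/(N-8)^2=\pi\lambda/2$. So $n^{-1}L_n$ increases by at most $3\pi\lambda/2$, while the penalty decreases by $2\pi\lambda$. Hence $\bbeta$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
We keep the notation of Section A.2, where $D\ge f_{\min}G/2$ was shown on $\|\bu\|\le R$ without using \eqref{eq:chord}.

(i) By Assumption \ref{as:lip} and dominated convergence, $G(\bu)=\bu'\Omega_2(\bbeta_0)\bu+o(\|\bu\|^2)$. So \eqref{eq:growth} holds on some ball $\mathcal B_{R_0}(\bbeta_0)$, and the rest of the proof of Theorem \ref{thm:high} applies unchanged. Under the conditions stated after the corollary, $|V_k(\bu)-\dot Q_k(\bbeta_0)'\bu|\le(H/2)\sum_j(\bX'\bu_j)^2$. Minkowski's inequality then gives
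\[
G(\bu)^{1/2}\ge(\lambda_{\min}^0)^{1/2}\|\bu\|-\tfrac12\sqrt K\,HC_4\|\bu\|^2,
\]
so $R_0$ can be chosen free of $p$.

(ii) The matrix $E(\bX\bX')$ is positive definite because $\Omega_2(\bbeta_0)$ is. By Assumption \ref{as:id}, the continuous function $G$ then vanishes only at the origin. Hence $D(\bu)\ge3\eta$ for some $\eta>0$ and all $R_0\le\|\bu\|\le R$. Define $W^*$ in the same way as $W$, over $\mathcal B_R(\bbeta_0)$, with $\eta/R^2$ in place of $a/16$. Any minimizer satisfies $D_n(\Delta)\le\ell\|\Delta\|_1$. If $\|\Delta\|\ge R_0$ and $\lambda_0$ is small enough, it follows that
\[
W^*\ge2\eta-\tfrac54\ell\sqrt{dp}\,R\ge\eta.
\]
As in \eqref{eq:markov}, $P(W^*\ge\eta)\le R^2\ell^2dp^{-\kappa}/(128\eta^2\log p)$, and this is at most $0.07\,dp^{-\kappa}$ for small enough $\lambda_0$. Outside this event, every minimizer over $\mathcal B_R(\bbeta_0)$ is a minimizer over $\mathcal B_{R_0}(\bbeta_0)$. Part (i), whose failure probability is at most $1.93\,dp^{-\kappa}$ by \eqref{eq:markov}, now gives the result.
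\end{proof}

\subsection{Proof for low-dimensional CQR estimation}

The first step below is the consistency argument of \cite{wald1949}, and the last is the usual comparison of two quadratics, as in \cite{pollard1985} and \cite{zhang2021}. Lemma \ref{lem:offset} supplies the uniform expansion between them.

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $\widehat\bu=\widehat\bbeta_n-\bbeta_0$. For $\bu\ne\bm0$, Assumption \ref{as:id} and the positive definiteness of $E(\bX\bX')$ imply that some $V_k(\bu)$ is nonzero with positive probability. Then $D(\bu)>0$ by \eqref{eq:D} and the uniqueness of the conditional quantiles. The function $h$ is continuous and bounded below by the integrable variable $-\sum_k|e_k|$. By monotone convergence, each $\bu\ne\bm0$ has a neighborhood $\mathcal U$ with $E\inf_{\mathcal U}h>0$. For any $\delta>0$, finitely many of these cover $\{\bu\in\Theta-\bbeta_0:\|\bu\|\ge\delta\}$. By the law of large numbers, $D_n$ is positive on this set with probability tending to one. Since $D_n(\widehat\bu)\le0$, we have $\widehat\bu=o_p(1)$.

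The vector $\bpsi=\sum_k\{\tau_k-I(e_k<0)\}\dot Q_k(\bbeta_0)$ has mean zero and covariance $\Omega_0$. Let $\bar\bpsi$ be its sample mean, and let $\bu^*=\Omega_1^{-1}\bar\bpsi=O_p(n^{-1/2})$. Choose $\delta_n\to0$ so slowly that $P(\|\widehat\bu\|+\|\bu^*\|\le\delta_n)\to1$.

Let $\omega_n$ be the Lipschitz constant of $r(\bu)=h(\bu)+\bpsi'\bu$ on $\|\bu\|\le\delta_n$. Almost surely no $e_k$ is zero, and then $r$ is continuously differentiable near the origin, with zero gradient at the origin. So $\omega_n\to0$ almost surely. Fix $\delta_0>0$ with $\mathcal B_{\delta_0}(\bbeta_0)\subset\Theta$. For large $n$, we have $\omega_n\le2B$, where $B=\sum_k\sup_{\|\bu\|\le\delta_0}\|\dot Q_k(\bbeta_0+\bu)\|$ is square integrable by Assumption \ref{as:low}(i). Therefore $b_n=(E\omega_n^2)^{1/2}+n^{-1}\to0$. Apply Lemma \ref{lem:offset} to $r$ and to $-r$, with $\bA=\omega_n\mathbf I$ and $t=0$. Both suprema are nonnegative, so adding the two bounds gives
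\[
E\sup_{\|\bu\|\le\delta_n}\big\{|D_n(\bu)+\bar\bpsi'\bu-D(\bu)|-b_n\|\bu\|^2\big\}\le\frac{\pi dp\,E\omega_n^2}{nb_n}=o(n^{-1}).
\]
Moreover, $D(\bu)=\bu'\Omega_1\bu/2+o(\|\bu\|^2)$ by dominated convergence in \eqref{eq:D}, using $|V_k(\bu)|\le B\|\bu\|$ and Assumption \ref{as:low}(ii). Hence, uniformly over $\|\bu\|\le\delta_n$,
\[
D_n(\bu)=\tfrac12\bu'\Omega_1\bu-\bar\bpsi'\bu+o_p(1)(n^{-1}+\|\bu\|^2).
\]

With probability tending to one, $D_n(\widehat\bu)\le D_n(\bu^*)$. By the expansion, this becomes
\[
(\widehat\bu-\bu^*)'\Omega_1(\widehat\bu-\bu^*)\le o_p(1)(n^{-1}+\|\widehat\bu-\bu^*\|^2).
\]
Thus $\sqrt n\,\widehat\bu=\Omega_1^{-1}\sqrt n\,\bar\bpsi+o_p(1)$, and the central limit theorem completes the proof.
\end{proof}

\end{document}
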